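# A priori probabilistic bounds for low-rank nonlinear and two-stage robust models with bounded and unbounded uncertain parameters

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust optimization; Adjustable robust optimization; Probabilistic bounds; Uncertainty sets

## Abstract

Uncertainty sets are commonly intersected with the known intervals of the bounded parameters. For one linear constraint, this intersection preserves *a priori* probabilistic bounds, but the usual proof does not extend to general nonlinear constraints or to recourse. This work transfers the bounds to all static and two-stage models in which the parameters enter only through $d$ linear combinations. The intervals must be symmetric about the nominal values, and the rest of the set must be a separable, sign-symmetric convex budget, such as a $p$-norm ball.

If the budget set is enlarged by a factor $1+\delta\le2$ and the intervals are left unchanged, the violation probability is at most $(\kappa/\delta)^{3d}$ times the bound for one linear constraint. Here $\kappa$ is a large absolute constant. The factor does not depend on the number of parameters, and no independence or moment assumption is made. For sub-Gaussian parameters, a generalized interval + ellipsoidal set of squared radius $O(d+\ln(1/\varepsilon))$ therefore gives violation probability at most $\varepsilon$, and this order is optimal. For symmetric, strongly log-concave distributions, the exact worst case is a chi tail with $d$ degrees of freedom. An asymptotically exact bound is proved for independent normal and symmetric unimodal bounded parameters.

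## 1. Introduction

Robust optimization protects a solution against every parameter realization in an uncertainty set. Its practical value rests on the fact that this set can be small. Ben-Tal and Nemirovski (2000) showed that, for $n$ independent, symmetric, bounded parameters, an interval + ellipsoidal set of radius $\sqrt{2\ln(1/\varepsilon)}$ protects a linear constraint with probability $1-\varepsilon$. A set that actually contains the parameters generally needs a radius of order $\sqrt n$. Related bounds were given by Bertsimas and Sim (2004) and tightened by Guzman et al. (2016, 2017). Matthews et al. (2017) introduced generalized sets, which impose the interval on the bounded parameters only, and proved that the established bounds remain valid.

These results concern one linear constraint. Process models usually contain coupled nonlinear constraints, together with operating decisions made after the parameters are observed. Guarantees are known for constraints that are concave in the parameters (Bertsimas et al., 2021), for conic constraints with normal data (Bertsimas and Sim, 2006), and for linear decision rules (Chen et al., 2007). Bertsimas et al. (2026) name joint constraints and adaptive decisions as open directions for their limit-theorem approach. For a general model, one usually requires the set to contain the parameters with high probability, and the radius again grows with $n$.

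Many models depend on a large number of parameters through a few totals, such as component flows or regional demands. Suppose there are $d$ such totals. For a pure ellipsoid and sub-Gaussian parameters, orthogonal projection gives a squared radius of order $d+\ln(1/\varepsilon)$ (Hsu et al., 2012). The projected point may violate the intervals, however, so this argument needs protection against impossible realizations.

The closest published result that respects the intervals appears to come from statistics. Chardon et al. (2026) bound the log-likelihood ratio of logistic regression, for every design, by a quantity of order $d\ln(en/d)+\ln(1/\varepsilon)$. By duality, this gives a squared radius of the same order for independent random signs. It still depends on $n$, and it is tied to one family of distributions.

This work shows that the intervals can be kept at a cost independent of $n$, for every distribution. The main result, Theorem 1, converts any *a priori* bound for one linear constraint over a generalized set into a bound for all static and two-stage models with $d$ totals. Section 2 defines the sets and models. Section 3 proves the geometric estimate on which the result depends, and Section 4 proves the theorem. Section 5 gives sharp results for the ellipsoidal geometry. Section 6 evaluates the bounds and shows why the main hypotheses are needed.

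## 2. Background

Let $\xi$ be a random vector of normalized parameter deviations, indexed by $J=\{1,\dots,n\}$. Following Matthews et al. (2017), $J$ is partitioned into $J^{(b)}$ and $J^{(u)}$, the bounded and unbounded parameters. The only standing assumption is that $\xi$ takes its values in the interval set

$$B=\{z\in\mathbb R^n:\ |z_j|\le1\ \ \forall j\in J^{(b)}\}.$$

A *budget function* is a sum $\Phi(z)=\sum_j\varphi_j(z_j)$, where each $\varphi_j:\mathbb R\to[0,\infty]$ is even, convex, lower semicontinuous, zero at $0$, and finite near $0$. A *generalized set* is a bounded set of the form

$$U=\{z\in B:\ \Phi(z)\le1\}.\tag{1}$$

This includes the generalized interval + box, interval + ellipsoidal, and interval + polyhedral sets:

$$U^{GIB}=\{z\in B:\|z\|_\infty\le\Psi\},\quad U^{GIE}=\{z\in B:\|z\|_2\le\Omega\},\quad U^{GIP}=\{z\in B:\|z\|_1\le\Gamma\}.$$

The *enlargement* of $U$ is $U^\delta=B\cap(1+\delta)U$. For these three sets, it multiplies the size parameter by $1+\delta$ and leaves the intervals alone.

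Let $h_U(w)=\max_{z\in U}w^Tz$. The smallest valid *a priori* bound for one linear constraint is

$$\varepsilon_{\rm lin}(U)=\sup_{w}\Pr\{w^T\xi>h_U(w)\}.$$

The models considered here have a design $x$, fixed in advance, and a recourse decision $x'$, chosen after the parameters are observed. Feasibility means

$$\exists\,x'\in X':\quad c\big(x,x',A(x)\xi\big)\le0.\tag{2}$$

The set $X'$ and the vector-valued function $c$ are arbitrary, so joint constraints, nonconvexities, and integer recourse are allowed. The model has *rank* $d$ if every matrix $A(x)$ has rank at most $d$, where $d\ge1$. A design is *robust over* $U$ if (2) holds with $\xi$ replaced by each $z\in U$. Define

$$\varepsilon_d(U)=\sup_{\operatorname{rank}A\le d}\Pr\{A\xi\notin AU\}.$$

**Proposition 1.** *For compact $U$, the supremum of the violation probability, over all models of rank $d$ and all designs robust over $U$, is $\varepsilon_d(U)$.*

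**Proof.** If $A(x)\xi=A(x)z$ for some $z\in U$, the recourse for $z$ also works for $\xi$. Conversely, the model that asks for $x'\in U$ with $Ax'=A\xi$ is robust over $U$, and it fails exactly when $A\xi\notin AU$. □

For $S\subseteq J$, the vector $y_S$ agrees with $y$ on $S$ and is zero elsewhere. Also, $y_{-S}=y-y_S$, and $\mathbf 1_S$ is the indicator vector of $S$.

## 3. General properties of saturated coordinates in a subspace

The dual of a generalized set splits a coefficient vector into a clipped part, charged to the budget, and an excess, charged to the intervals. One linear constraint needs only one such split. A model of rank $d$ needs a split for every vector in a $d$-dimensional subspace, and the set of clipped coordinates varies with the vector. This section shows that a single random set captures the clipped coordinates, up to a bounded remainder, with probability depending only on $d$.

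One standard fact is used twice. Let $v$ be uniform on an origin-symmetric convex body, let $\ell$ be a nonzero linear functional, and put $q=\Pr\{|\ell(v)|>1\}$. The function $s\mapsto\Pr\{|\ell(v)|>s\}=2\Pr\{\ell(v)>s\}$ is log-concave on $s\ge0$ (Prékopa, 1973) and equals one at zero. Hence

$$\Pr\{|\ell(v)|>s\}\ge q^s\quad(0<s\le1),\qquad \Pr\{|\ell(v)|>s\}\le q^s\quad(s\ge1).\tag{3}$$

**Proposition 2.** *Let $K$ be an origin-symmetric convex body in a $d$-dimensional space. For finitely many linear functionals $\ell_j$, $j\in R$, put $K_R=\{v\in K:|\ell_j(v)|\le1\ \forall j\in R\}$. Then*

$$\sum_{j\in R}\left(1-\frac{\operatorname{vol}K_R}{\operatorname{vol}K_{R\setminus\{j\}}}\right)\le d.$$

**Proof.** Denote the $j$th term by $q_j$, and consider only indices with $q_j>0$. For $0<s<1$, let $L_j=\{v\in K_R:|\ell_j(v)|>s\}$. Applying (3) to $K_{R\setminus\{j\}}$ gives

$$\frac{\operatorname{vol}L_j}{\operatorname{vol}K_R}\ge\frac{q_j^s-q_j}{1-q_j}\ge(1-s)\,q_j\,\frac{\ln(1/q_j)}{1-q_j}\ge(1-s)q_j.$$

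Every $L_j$ lies in $K_R\setminus sK_R$, which has relative volume $1-s^d\le d(1-s)$.

Two functionals with positive terms cannot be proportional, since one of their constraints would then be redundant. Thus $\operatorname{vol}(L_i\cap L_j)=O((1-s)^2)$ for $i\ne j$. Summing over $j$, dividing by $1-s$, and letting $s\to1$ proves the claim. □

Now fix a subspace $E\subseteq\mathbb R^n$ of dimension $d$ and thresholds $t_j\in[0,\infty]$. Write

$$S(y)=\{j:|y_j|>t_j\},\qquad t(S)=\sum_{j\in S}t_j.$$

The coordinates in $S(y)$ are called *saturated*. The next proof uses random sampling in the manner of Clarkson and Shor (1989). Related arguments control leverage scores in Cohen et al. (2015) and heavy coordinates in Clarkson et al. (2019).

**Proposition 3.** *Let $k,r>0$. There is a random set $C\subseteq J$, always satisfying $t(C)\le9k$, such that every $y\in E$ with $t(S(y))\le k$ and $\|y\|_2\le r$ satisfies*

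$$\Pr\nolimits_C\big\{\|y_{S(y)\setminus C}\|_1\le27k\big\}\ge\tfrac14(2e)^{-d}.$$

**Proof.** *Sampling.* Let $J_0=\{j:0<t_j<\infty\}$. Form $R\subseteq J_0$ by including each $j$ independently with probability $p_j$, where $p_j/(1-p_j)=dt_j/k$. Put

$$K_R=\{v\in E:\ \|v\|_2\le r,\ |v_j|\le t_j\ \ \forall j\in R\}.$$

Let $q_j(R)$ be the fraction of the volume of $K_R$ on which $|v_j|>t_j$. Call $R$ *good* if $\sum_{j\in J_0}t_jq_j(R)\le4k$.

Fix $y$ as in the statement. The event $R\cap S(y)=\emptyset$ implies $y\in K_R$, and it has probability

$$\prod_{j\in S(y)}(1+dt_j/k)^{-1}\ge e^{-d}.$$

Conditionally on this event,

$$\mathbf E\sum_{j\in J_0\setminus S(y)}\frac{dt_j}{k}\,q_j(R)\overset{1}{=}\mathbf E\sum_{j\in R}q_j(R\setminus\{j\})\overset{2}{\le}d,$$

where 1 uses independence and the fact that $q_j(R)=0$ for $j\in R$, and 2 is Proposition 2. The indices in $S(y)$ contribute at most $k$ to $\sum t_jq_j(R)$. This sum therefore has conditional mean at most $2k$, and Markov's inequality gives

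$$\Pr\{R\text{ is good and }y\in K_R\}\ge\tfrac12e^{-d}.\tag{4}$$

*Construction of $C$.* This step does not depend on $y$. For good $R$, put

$$D=\{j:t_j=0\}\cup\{j\in J_0:q_j(R)>1/2\},$$

so that $t(D)\le8k$. If $v$ is uniform on $K_R$ and $j\in J_0\setminus D$, then (3) gives

$$\mathbf E(|v_j|-t_j)_+\le t_j\int_1^\infty q_j(R)^s\,ds\le\frac{t_jq_j(R)}{\ln2}.$$

These expectations sum to less than $6k$. Consequently, the origin-symmetric convex set

$$Q=\Big\{v\in K_R:\sum_{j\in J_0\setminus D}(|v_j|-t_j)_+\le12k\Big\}$$

has at least half the volume of $K_R$.

Among the points $y^0\in K_R$ with $t(S(y^0))\le k$, choose a maximal family whose translates $y^0+Q$ are disjoint. The translates lie in $2K_R$, so the family has at most $2^{d+1}$ members. Select a member $y^0$ uniformly and set $C=D\cup S(y^0)$. If $R$ is not good, set $C=\emptyset$. In both cases $t(C)\le9k$.

*Verification.* On the event in (4), maximality provides a member $y^0$ with $y=y^0+2v$ for some $v\in Q$. It is selected with probability at least $2^{-d-1}$. In that case, every $j\in S(y)\setminus C$ satisfies

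$$|y_j|\le t_j+2|v_j|\le3t_j+2(|v_j|-t_j)_+.$$

Summing gives at most $3k+24k=27k$. □

## 4. Generalized uncertainty sets and probabilistic bounds for models of rank $d$

**Theorem 1.** *Let $\xi$ have any distribution on $B$, and let $U$ be a generalized set as in (1). For all $d\ge1$ and $0<\delta\le1$,*

$$\varepsilon_d(U^\delta)\le\left(\frac{\kappa}{\delta}\right)^{3d}\varepsilon_{\rm lin}(U),\qquad\kappa=2\cdot10^4.\tag{5}$$

The proof finds a clipped dual vector for every violation (Section 4.1) and approximates these vectors by finitely many linear constraints (Section 4.2). Proposition 3 then combines the two steps (Section 4.3).

Fix a matrix $A$ with row space $E$. Since the right side of (5) increases with $d$, it may be assumed that $\dim E=d$. The set $U$ is a sign-symmetric convex body in $B$. Thus $h=h_U$ is a norm, it is nondecreasing in each $|w_j|$, and

$$h(w)\le\|w\|_1\ \text{ if $w$ is supported on }J^{(b)},\qquad\|w_S\|_1\le2h(w)\ \text{ if }\mathbf 1_S\in2U.\tag{6}$$

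### 4.1. Dual certificates of violation

For $j\in J^{(b)}$, redefine $\varphi_j$ to be infinite outside $[-1,1]$. This does not change $U$. With $f_j(s)=\varphi_j(s/(1+\delta))$,

$$(1+\delta)U=\Big\{z:\sum_jf_j(z_j)\le1\Big\}.$$

If $j\in J^{(b)}$ and $f_j$ is finite near $1$, let $t_j\ge0$ be a subgradient of $f_j$ at $1$. For every other $j$, let $t_j=\infty$. Denote by $[y]$ the vector obtained by clipping each $y_j$ to $[-t_j,t_j]$. For $\tau>0$, define

$$Y_\tau=\{y\in E:\ h([y])\le\tau,\ \ \mathbf 1_{S(y)}\in2U\}.$$

By (6), every $y\in Y_\tau$ has $t(S(y))\le2\tau$.

**Proposition 4.** *If $\xi\in B$ and $A\xi\notin AU^\delta$, there are $\tau\in\{1,2,4,\dots\}$ with $\tau<6/\delta$ and $y\in Y_\tau$ such that*

$$[y]^T\xi>h([y])+\tau\delta/12.\tag{7}$$

**Proof.** Let $\psi_j$ be the convex conjugate of $f_j$. For $j\in J^{(b)}$, let $\bar\psi_j$ be the conjugate of the restriction of $f_j$ to $[-1,1]$. For $j\in J^{(u)}$, let $\bar\psi_j=\psi_j$. If $t_j=\infty$, the two conjugates agree. Otherwise, the subgradient inequality at $1$ shows that

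$$\bar\psi_j(s)=\psi_j(s)\ \text{ for }|s|\le t_j,\qquad\bar\psi_j(s)=|s|-f_j(1)\ \text{ for }|s|\ge t_j.\tag{8}$$

Writing $\psi$ and $\bar\psi$ for the sums over coordinates, it follows that $\bar\psi(y)=\psi([y])+\|y-[y]\|_1$.

The function $a\mapsto\min\{\sum_jf_j(z_j):z\in B,\ Az=a\}$ is convex, has compact sublevel sets, and has conjugate $\theta\mapsto\bar\psi(A^T\theta)$. Its value at $A\xi$ exceeds one. By biconjugation, some $y\in E$ therefore satisfies

$$g(y):=y^T\xi-\bar\psi(y)>1.$$

The map $s\mapsto g(sy)$ is continuous and concave on $[0,1]$, and it vanishes at zero. Scale $y$ down to the first point at which its value is one. Then $g(y)=1$ and $s\le g(sy)\le1$ on $[0,1]$.

Convexity gives $\bar\psi_j(sy_j)\le s\bar\psi_j(y_j)$ for all $j$. For $j\in S(y)$ and $s<1$ close to one, (8) gives $\bar\psi_j(sy_j)=s\bar\psi_j(y_j)-(1-s)f_j(1)$. Hence

$$1\ge g(sy)\ge s+(1-s)\sum_{j\in S(y)}f_j(1).$$

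Thus $\mathbf 1_{S(y)}\in(1+\delta)U\subseteq2U$. This remains true if $y$ is scaled down further.

The vector $sy-[sy]$ is supported on $J^{(b)}$, where $|\xi_j|\le1$. Therefore

$$[sy]^T\xi-\psi([sy])\ge g(sy)\ge s\qquad(0\le s\le1).\tag{9}$$

If $\psi([y])\le2/\delta$, keep $y$. Otherwise, use continuity to replace $y$ by $sy$ with $\psi([sy])=2/\delta$. In either case, $\sigma:=1+\psi([y])$ lies in $[1,3/\delta]$, and

$$[y]^T\xi\ge\frac{\sigma}{1+\delta/2},\qquad h([y])\le\frac{\sigma}{1+\delta}.$$

The first inequality follows from (9), and the second from the Fenchel–Young inequality on $(1+\delta)U$. The two bounds differ by at least $\sigma\delta/6$. Choosing the power of two with $\sigma\le\tau<2\sigma$ proves (7). □

### 4.2. Reduction to finitely many linear constraints

Two covering results are needed. First, a ball of radius $a$ in a normed space of dimension at most $d$ has a $b$-net of at most $(1+2a/b)^d$ points.

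Second, a class of $[0,1]$-valued functions of pseudo-dimension at most $d$ is covered by at most $e(d+1)(2e/\alpha)^d$ balls of radius $\alpha\in(0,1]$ in $L_1(P)$, for every probability measure $P$ (Haussler, 1995). This applies to a $d$-dimensional vector space of functions composed with a fixed nondecreasing map into $[0,1]$.

**Proposition 5.** *Let $t(C)\le18\tau$. There is a set $W_C$ of at most $N=(1.5\cdot10^{10}/\delta^2)^d$ vectors with the following property. If $\xi\in B$ and $w^T\xi\le h(w)$ for all $w\in W_C$, then (7) fails for every $y\in Y_\tau$ with $\|y_{S(y)\setminus C}\|_1\le54\tau$.*

**Proof.** Put $\eta=\delta/156$. By (6), each $y$ under consideration satisfies

$$h(y_{-C})\le h([y])+54\tau\le55\tau.$$

Partition these vectors into cells such that any $y,y^0$ in one cell satisfy

$$h\big((y-y^0)_{-C}\big)\le\eta\tau,\qquad\big\|([y]-[y^0])_C\big\|_1\le\eta\tau.\tag{10}$$

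The first condition requires at most $(221/\eta)^d$ cells. The second is automatic if $t(C)=0$. Otherwise, apply Haussler's bound with $\alpha=\eta/72$ to the functions $j\mapsto(1+[y]_j/t_j)/2$ on $\{j\in C:t_j>0\}$, with $P(j)=t_j/t(C)$. This requires at most $e(d+1)(144e/\eta)^d$ cells. Take the common refinement of the two partitions.

Let $W_C$ contain $[y^0]$ for one representative $y^0$ of each cell. Add a $\frac12$-net, of at most $5^d$ points, of the $h$-unit ball of the subspace $F=\{y_{-C}:y\in E\}$. Then

$$|W_C|\le\big(7\cdot144e\cdot221/\eta^2\big)^d\le N.$$

Suppose that $\xi$ satisfies all the constraints from $W_C$. The maximum $M$ of $u^T\xi$ over the unit ball of $F$ obeys $M\le1+M/2$. Hence $u^T\xi\le2h(u)$ on $F$.

For $y$ with representative $y^0$, write

$$[y]=[y^0]+u+v,\qquad u=(y-y^0)_{-C}.$$

The remainder $v$ is supported on $C\cup S(y)\cup S(y^0)\subseteq J^{(b)}$. Outside $C$, it satisfies $|v_j|\le|u_j|$, because $y_j\mapsto y_j-[y]_j$ is 1-Lipschitz. By (6) and (10),

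$$\|v\|_1\le\eta\tau+\|u_{S(y)}\|_1+\|u_{S(y^0)}\|_1\le5\eta\tau.$$

In particular, $h([y^0])\le h([y])+6\eta\tau$. Finally,

$$[y]^T\xi\le h([y^0])+2\eta\tau+5\eta\tau\le h([y])+13\eta\tau=h([y])+\tau\delta/12.\qquad\square$$

### 4.3. Proof of Theorem 1

Fix $\tau$ and a positive integer $r$. Take the random set $C$ of Proposition 3 with $k=2\tau$, and put $p=\frac14(2e)^{-d}$. Let $Z_C$ be the set of $\xi$ that violate some constraint from $W_C$. The union bound gives $\Pr\{\xi\in Z_C\}\le N\varepsilon_{\rm lin}(U)$ for every $C$. Since $C$ takes finitely many values, the set

$$H_{\tau,r}=\{\xi:\ \Pr\nolimits_C\{\xi\in Z_C\}\ge p\}$$

is Borel. By Markov's inequality, it has probability at most $N\varepsilon_{\rm lin}(U)/p$.

Suppose that $\xi\in B$ and $A\xi\notin AU^\delta$. Take $\tau$ and $y$ from Proposition 4. For every $r\ge\|y\|_2$, Proposition 3 gives $\|y_{S(y)\setminus C}\|_1\le54\tau$ with probability at least $p$. Whenever this occurs, Proposition 5 and (7) force $\xi\in Z_C$. Hence $\xi\in\liminf_{r\to\infty}H_{\tau,r}$.

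There are at most $4/\delta$ possible values of $\tau$. By Fatou's lemma,

$$\Pr\{A\xi\notin AU^\delta\}\le\frac{16}{\delta}(2e)^dN\,\varepsilon_{\rm lin}(U)\le\left(\frac{1.4\cdot10^{12}}{\delta^3}\right)^d\varepsilon_{\rm lin}(U),$$

which implies (5). □

### 4.4. Generalized interval + ellipsoidal and interval + polyhedral sets

**Corollary 1.** *Suppose that $\Pr\{w^T\xi>s\|w\|_2\}\le e^{-s^2/2}$ for all $w$ and all $s>0$. Then, for $\Omega^2\ge3d$,*

$$\varepsilon_d(U^{GIE})\le\left(\frac{\kappa\,\Omega^2}{d}\right)^{3d}e^{-\Omega^2/2}.\tag{11}$$

*Moreover, for $0<\varepsilon<1$, the choice $\Omega^2=240d+8\ln(1/\varepsilon)$ gives $\varepsilon_d(U^{GIE})\le\varepsilon$. Both statements hold for $U^{GIP}$ with $\Gamma=\sqrt n\,\Omega$.*

**Proof.** The support function of $U^{GIE}$ at $w$ is the minimum of $\|w-w'\|_1+\Omega\|w'\|_2$ over $w'$ with $w-w'$ supported on $J^{(b)}$ (Matthews et al., 2017). Hence $\varepsilon_{\rm lin}(U^{GIE})\le e^{-\Omega^2/2}$ at every radius. Theorem 1, applied at radius $\Omega/(1+\delta)$, gives

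$$\varepsilon_d(U^{GIE})\le(\kappa/\delta)^{3d}\exp\!\left(-\frac{\Omega^2}{2(1+\delta)^2}\right).$$

For (11), take $\delta=3d/\Omega^2$ and use $(1+\delta)^{-2}\ge1-2\delta$. For the second statement, take $\delta=1$. The last statement follows from $U^{GIE}\subseteq U^{GIP}$. □

The hypothesis holds for independent centered parameters that either lie in $[-1,1]$ or are normal with variance at most one. It also allows dependence, for example martingale differences in $[-1,1]$.

### 4.5. Intersections of several budgets

**Corollary 2.** *Let $U=\{z\in B:\Phi_k(z)\le1,\ k=1,\dots,m\}$ be bounded, where each $\Phi_k$ is a budget function. For every distribution on $B$ and $0<\delta\le1$,*

$$\varepsilon_d(U^\delta)\le(3\kappa/\delta)^{3d+m}\,\varepsilon_{\rm lin}(U).$$

**Proof.** Put $\gamma=\delta/3$, so that $(1+\gamma)^2\le1+\delta$. Suppose that $A\xi\notin AU^\delta$. The convex theorem of the alternative gives weights $\mu_k\ge0$, summing to one, such that

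$$\sum_k\mu_k\Phi_k\big(z/(1+\gamma)^2\big)\ge1$$

for every $z\in B$ with $Az=A\xi$ at which all $m$ function values are finite.

Let $\mu_k'$ be the smallest multiple of $\gamma/m$ strictly above $\mu_k$. Then $\sum\mu_k'\le1+\gamma$, so

$$U'=\Big\{z\in B:\sum_k\mu_k'\Phi_k\big(z/(1+\gamma)\big)\le1\Big\}$$

contains $U$. It is bounded because every $\mu_k'$ is positive, and $A\xi\notin A(U')^\gamma$ by construction. There are at most $(e(1+1/\gamma))^m\le(4e/\delta)^m$ possible vectors $\mu'$. Apply Theorem 1 to each, use $\varepsilon_{\rm lin}(U')\le\varepsilon_{\rm lin}(U)$, and sum. □

This covers bounded intersections of $p$-norm constraints on arbitrary subsets of the parameters.

## 5. Sharp bounds for the generalized interval + ellipsoidal set

The constant in Theorem 1 has not been optimized. This section gives sharp constants under common distributional assumptions, and then shows that the order in Corollary 1 is optimal. Let $\chi_d$ denote the length of a standard normal vector in $\mathbb R^d$. Given $A$, put

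$$\rho(a)=\min\{\|z\|_2:\ z\in B,\ Az=a\}.$$

The function $\rho$ is convex, $\rho(0)=0$, and $A\xi\notin AU^{GIE}$ exactly when $\rho(A\xi)>\Omega$.

**Theorem 2.** *Suppose that $\xi$ has density $\exp(-\|z\|_2^2/2-V(z))$, where $V$ is even, convex, and infinite outside $B$. Then*

$$\varepsilon_d(U^{GIE})\le\Pr\{\chi_d>\Omega\}.$$

*Equality holds if $d$ of the parameters form a standard normal vector.*

The hypothesis includes every nondegenerate centered normal vector with covariance at most the identity, conditioned on an origin-symmetric convex subset of $B$ with nonempty interior.

**Proof.** It may be assumed that $A$ is an orthogonal projection of rank $d$. Let $f$ be the density of $A\xi$, obtained by integrating over fibers. If $z,z'\in B$, $Az=a$, and $Az'=-a$, then $(z-z')/2$ lies in $B$ and has image $a$. Hence $\|z-z'\|_2\ge2\rho(a)$.

Apply the Prékopa–Leindler inequality (Prékopa, 1973) to these two fibers with weights $(1\pm s)/2$. The quadratic term in the exponent contributes a gain of $(1-s^2)\|z-z'\|_2^2/8$. Since $f$ is even,

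$$f(sa)\ge f(a)\,e^{(1-s^2)\rho(a)^2/2}\qquad(a\in AB,\ 0\le s\le1).\tag{12}$$

Fix a boundary point $a$ of $AU^{GIE}$. If $sa\notin AB$ for all $s>1$, this ray carries no mass beyond $a$. Otherwise, convexity gives $\rho(a)=\Omega$ and $\rho(sa)\ge s\Omega$ for $s\ge1$. Applying (12) at $a$, and at $sa$ with factor $1/s$, yields

$$f(sa)\ge f(a)e^{(1-s^2)\Omega^2/2}\quad(s\le1),\qquad f(sa)\le f(a)e^{(1-s^2)\Omega^2/2}\quad(s\ge1).$$

The fraction of $\int_0^\infty s^{d-1}f(sa)\,ds$ coming from $s>1$ is therefore at most $\Pr\{\chi_d>\Omega\}$. Integrating over rays proves the bound. For equality, let $A$ select the $d$ standard normal parameters. □

Uniform parameters, which Matthews et al. (2017) combine with normal ones in their examples, are not covered by Theorem 2. They can be treated by integration by parts in the manner of Stein (1981). Define

$$G_d(r)=\int_0^1s^{d-1}e^{r^2(1-s^2)/2}\,ds.$$

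**Theorem 3.** *Suppose that the parameters are independent, that the bounded ones have symmetric unimodal densities, and that the unbounded ones are centered normal with variances in $(0,1]$. For $\Omega^2>d$,*

$$\varepsilon_d(U^{GIE})\le\frac{1}{1+(\Omega^2-d)\,G_d(\Omega)}.\tag{13}$$

*For fixed $d$, the ratio of this bound to $\Pr\{\chi_d>\Omega\}$ tends to one as $\Omega\to\infty$.*

**Proof.** A symmetric unimodal density on $[-1,1]$ is a mixture of uniform densities on intervals $[-b,b]$ with $0<b\le1$. By conditioning, assume that each bounded parameter is uniform on $[-b_j,b_j]$. Integration by parts gives

$$\mathbf E[\xi_j\phi(\xi)]=\mathbf E[\omega_j\,\partial_j\phi(\xi)]\tag{14}$$

for locally Lipschitz $\phi$ whose gradient has polynomial growth. For a normal parameter, $\omega_j$ is its variance. For a uniform parameter, $\omega_j=(b_j^2-\xi_j^2)/2\le1-|\xi_j|$. In all cases $0\le\omega_j\le1$.

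Assume that $A$ has full row rank. Let $z=z(\xi)$ attain $\rho=\rho(A\xi)$. As the solution of a strictly convex parametric quadratic program, $z$ is continuous and piecewise affine (Bemporad et al., 2002). Near almost every $\xi$, the set $S=\{j\in J^{(b)}:|z_j|=1\}$ and the vector $z_S$ are constant.

Let $A_T$ consist of the columns of $A$ outside $S$. It has full row rank, since $A\xi-Az_S$ ranges over an open set. Put

$$y=A^T(A_TA_T^T)^{-1}(A\xi-Az_S).$$

Then $y=\nabla(\rho^2/2)$. The optimality conditions give $y_j=z_j$ for $j\notin S$, and $y_j=(1+\nu_j)z_j$ with $\nu_j\ge0$ for $j\in S$.

The derivatives $\partial_jz_j$ vanish on $S$. Outside $S$, they are the diagonal entries of the orthogonal projection $A_T^T(A_TA_T^T)^{-1}A_T$. Thus $\sum_j\omega_j\partial_jz_j\le d$.

Let $L=\sum_{j\in S}\nu_j(1-z_j\xi_j)\ge0$. The identity $y^T(\xi-z)=0$ and the bounds on $\omega_j$ give

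$$z^T\xi=\rho^2+L,\qquad\sum_j\omega_jz_jy_j\le\rho^2+L.\tag{15}$$

In particular, $L$ is integrable.

Direct calculation shows that $0\le G_d'(r)\le rG_d(r)$ and $rG_d'(r)+(d-r^2)G_d(r)=1$. Put $g(r)=G_d(\min\{r,\Omega\})$. Apply (14) to $\phi=z_jg(\rho)$ and sum over $j$. By (15),

$$\mathbf E\big[(\rho^2+L)g\big]\le\mathbf E\Big[dg+(\rho^2+L)\frac{g'}{\rho}\Big]\le\mathbf E\big[dg+\rho g'+Lg\big].$$

Therefore $\mathbf E[(\rho^2-d)g-\rho g']\le0$. The integrand equals $-1$ when $\rho<\Omega$, and it is at least $(\Omega^2-d)G_d(\Omega)$ when $\rho>\Omega$. The level set $\rho=\Omega$ is null. Rearranging gives (13).

Finally, $G_d(\Omega)=\Pr\{\chi_d\le\Omega\}/(\Omega p_d(\Omega))$, where $p_d$ is the density of $\chi_d$. Both (13) and $\Pr\{\chi_d>\Omega\}$ are therefore asymptotic to $p_d(\Omega)/\Omega$. □

The next result shows that, for independent random signs and $\varepsilon<1/12$, no sign-symmetric convex set improves on Corollary 1 by more than a constant factor in the radius. The grouping argument is adapted from Montgomery-Smith (1990).

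**Proposition 6.** *Let $J^{(b)}=J$, and let the parameters be independent uniform signs. Let $U'$ be compact, convex, and invariant under coordinate sign changes. If $\varepsilon_d(U')<2^{-r}/12$ for an integer $r\ge0$, then $U'$ contains $U^{GIE}$ with $\Omega^2=(d+r)/24$.*

**Proof.** Fix $z\in U^{GIE}$ and $y\in\mathbb R^n$. Make each index with $z_j^2>1/24$ a group of its own. Group the other indices greedily so that $\|z_I\|_2^2\le1/12$ for each such group $I$, with $\|z_I\|_2^2>1/24$ for all but one. There are at most $d+r$ groups.

Let $X_I=y_I^T\xi$. For a group of the first kind, $|X_I|\ge y_I^Tz$. For the other groups, $y_I^Tz\le\|y_I\|_2/\sqrt{12}$, while Khintchine's inequality gives $\mathbf E|X_I|\ge\|y_I\|_2/\sqrt3$. The sum of $|X_I|$ over these other groups has second moment at most $(\sum\|y_I\|_2)^2$. By the Paley–Zygmund inequality, the sum over all groups satisfies $\sum_I|X_I|\ge y^Tz$ with probability at least $1/12$.

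Given all the $|X_I|$, the variables numbered $d$ and higher share a common sign with probability at least $2^{-r}$. Merge those groups, and let the resulting vectors $y_I$ be the rows of $A$. Then $A$ has rank at most $d$, and $\|A\xi\|_1\ge y^Tz$ with probability greater than $\varepsilon_d(U')$. Hence some $z'\in U'$ satisfies

$$y^Tz\le\|Az'\|_1\le\sum_j|y_jz_j'|\le h_{U'}(y).$$

Since $y$ was arbitrary, $z\in U'$. □

## 6. Examples

### 6.1. Size of the uncertainty set

Table 1 gives radii sufficient for a 1% violation probability, rounded upward. They apply to every model (2) of rank $d$ and to any number of parameters.

**Table 1.** Values of $\Omega$ that give $\varepsilon_d(U^{GIE})\le0.01$.

| Rank $d$ | Under Theorem 2 | Under Theorem 3 |
|---|---|---|
| 2 | 3.04 | 3.11 |
| 4 | 3.65 | 3.71 |
| 10 | 4.82 | 4.88 |

Consider a plant whose operation depends on four total component flows. Suppose the flows are linear in 500 parameters uniform on $[-1,1]$ and 500 standard normal parameters, all independent. A design that is robust at $\Omega=3.71$ can be operated with probability at least 99%, whatever the nonlinear or discrete structure of the operating problem. Requiring $U^{GIE}$ to contain $\xi$ with that probability would need $\Omega>25$.

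### 6.2. Necessity of the hypotheses

*The factor in Theorem 1 must be of the form $\delta^{-\Theta(d)}$ for small $\delta$ and $d\ge2$.* Let $n=d$ and $J^{(b)}=\emptyset$. Let $U$ be the Euclidean unit ball, and let $\xi$ be uniform on the sphere of radius $1+2\delta$. Then $\varepsilon_d(U^\delta)=1$. The standard estimate for spherical caps gives $\varepsilon_{\rm lin}(U)\le(4\delta)^{(d-1)/2}$.

*The intervals cannot be arbitrarily asymmetric.* Replace $B$ by $[0,1]^n$, and let $U=\{z\in B:\|z\|_2\le1/3\}$. Let $\xi$ be a uniformly chosen coordinate vector $e_k$. The average of any nine distinct realizations lies in $U$, so $\varepsilon_{\rm lin}(U)\le8/n$.

Let $A$ have the moment-curve columns $(1,j,j^2)^T$. If $z\ge0$ and $Az=Ae_k$, then $\sum_jz_j(j-k)^2=0$, which forces $z=e_k$. Thus $\varepsilon_3(B\cap2U)=1$.

*Separability cannot be replaced by sign symmetry alone.* Take bounded parameters indexed by $(l,1)$ and $(l,2)$, for $l=1,\dots,m$, and let

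$$U=\{z\in B:\ |z_{l1}|+|z_{l2}|\le1.2\ \ \forall l\}.$$

Choose $k$ uniformly from $\{1,\dots,m\}$. Set $\xi_{l1}=1$ for $l\le k$ and $\xi_{l2}=1$ for $l\ge k$, with all other entries zero. The average of any five distinct realizations lies in $U$, so $\varepsilon_{\rm lin}(U)\le4/m$.

Let $Az=(\sum_l11^{-l}z_{l1},\ \sum_l11^{l}z_{l2})$. If $z\in B$ and $Az=A\xi$, summing the geometric series gives $z_{k1}>0.9$ and $z_{k2}>0.9$. Thus $\varepsilon_2(B\cap1.5U)=1$. Some dependence on $m$ in Corollary 2 is therefore necessary.

## 7. Conclusions

For generalized sets with symmetric intervals, an *a priori* bound for one linear constraint yields a bound for every static or two-stage model of rank $d$. The cost is an enlargement of the budget and a factor that depends only on $d$ and on that enlargement. The intervals are never relaxed, and the distribution is arbitrary. For the ellipsoidal geometry and sub-Gaussian parameters, the resulting radius has optimal order. Under the assumptions of Theorems 2 and 3, it is given exactly or asymptotically by a chi quantile.

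The results concern the reliability of a robust design and do not make a nonconvex robust problem easier to solve. They also do not cover nonanticipative decisions over three or more stages. The best constant in Theorem 1 remains open.

## References

Bemporad, A., Morari, M., Dua, V., Pistikopoulos, E.N., 2002. The explicit linear quadratic regulator for constrained systems. Automatica 38, 3–20.

Ben-Tal, A., Nemirovski, A., 2000. Robust solutions of linear programming problems contaminated with uncertain data. Math. Program. 88, 411–424.

Bertsimas, D., de Moor, D., den Hertog, D., Donnini, F., 2026. Decision-weighted limit theorems: less conservative robust optimization. arXiv:2611.21944.

Bertsimas, D., den Hertog, D., Pauphilet, J., 2021. Probabilistic guarantees in robust optimization. SIAM J. Optim. 31, 2893–2920.

Bertsimas, D., Sim, M., 2004. The price of robustness. Oper. Res. 52, 35–53.

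Bertsimas, D., Sim, M., 2006. Tractable approximations to robust conic optimization problems. Math. Program. 107, 5–36.

Chardon, H., Pathak, R., Zhivotovskiy, N., 2026. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chen, X., Sim, M., Sun, P., 2007. A robust optimization perspective on stochastic programming. Oper. Res. 55, 1058–1071.

Clarkson, K.L., Shor, P.W., 1989. Applications of random sampling in computational geometry, II. Discrete Comput. Geom. 4, 387–421.

Clarkson, K.L., Wang, R., Woodruff, D.P., 2019. Dimensionality reduction for Tukey regression. In: Proceedings of the 36th International Conference on Machine Learning.

Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A., 2015. Uniform sampling for matrix approximation. In: Proceedings of Innovations in Theoretical Computer Science.

Guzman, Y.A., Matthews, L.R., Floudas, C.A., 2016. New a priori and a posteriori probabilistic bounds for robust counterpart optimization: I. Unknown probability distributions. Comput. Chem. Eng. 84, 568–598.

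Guzman, Y.A., Matthews, L.R., Floudas, C.A., 2017. New a priori and a posteriori probabilistic bounds for robust counterpart optimization: II. A priori bounds for known symmetric and asymmetric probability distributions. Comput. Chem. Eng. 101, 279–311.

Haussler, D., 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory Ser. A 69, 217–232.

Matthews, L.R., Guzman, Y.A., Floudas, C.A., 2017. Generalized robust counterparts for constraints with bounded and unbounded uncertain parameters. Comput. Chem. Eng., doi:10.1016/j.compchemeng.2017.09.007.

Montgomery-Smith, S.J., 1990. The distribution of Rademacher sums. Proc. Amer. Math. Soc. 109, 517–522.

Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335–343.

Stein, C.M., 1981. Estimation of the mean of a multivariate normal distribution. Ann. Statist. 9, 1135–1151.
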